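# The Optimal Order of Convergence at Isolated Singular Solutions of Analytic Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a deterministic method can converge, per exact evaluation of $F$ and its Jacobian, to an isolated singular solution $x^*$ of a real analytic system $F(x)=0$ in $n\ge2$ unknowns. Suppose that the Jacobian at $x^*$ has rank at least $n-\kappa$, and that $\|F(x)\|\ge c\|x-x^*\|^m$ near $x^*$. For fixed $\kappa$ and large $m$, the best R-order that one method can guarantee for all such systems is
$$1+\Theta\left(\left(\frac{\log\log m}{\log m}\right)^{d}\right),\qquad d=\min\{\kappa,n-1\}.$$
A nested algorithm built from Levenberg-Marquardt steps and interpolation attains this order. The matching bound holds for every deterministic method, even with unlimited memory. The results are asymptotic and assume exact arithmetic.

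**Key words:** Singular nonlinear equations, Levenberg-Marquardt method, Hölder error bound, Rank deficiency, Optimal order of convergence.

## 1. Introduction

This paper concerns the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:B\to R^n$ is real analytic on $B=(-1,1)^n$ and $n\ge2$. We write $J(x)=F'(x)$, and $\|\cdot\|$ is the 2-norm.

Fan [6] studied the Levenberg-Marquardt step
$$x^+=x-\big(J(x)^TJ(x)+\mu\|F(x)\|I\big)^{-1}J(x)^TF(x),\tag{1.2}$$
with $\mu$ updated by a trust region rule. Following [14, 7], she proved quadratic convergence under a local error bound. At an isolated solution, however, that bound is equivalent to nonsingularity of the Jacobian. It therefore fails for the Powell singular function, the first test problem in [6]. The other tests in [6] compare systems of rank $n-1$ with systems of rank $n-2$. We ask how much speed must be lost when the error bound is weakened, and how the loss depends on the rank.

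**Definition 1.1.** Let $1\le\kappa\le n$ and $m\ge2$ be integers. The class $\mathcal F(n,\kappa,m)$ consists of the real analytic maps $F:B\to R^n$ that have exactly one zero $x^*\in B$, with $\operatorname{rank}J(x^*)\ge n-\kappa$, and that satisfy, for some $c>0$,
$$\|F(x)\|\ge c\|x-x^*\|^m\quad\text{for all }x\text{ near }x^*.\tag{1.3}$$

By the Łojasiewicz inequality, every isolated zero of an analytic map satisfies (1.3) for some $m$.

**Definition 1.2.** A *method* is a deterministic rule that chooses points of $B$ one after another and receives the exact values of $F$ and $J$ at each of them. This counts as one evaluation per point. After $k$ evaluations the method reports an approximation $\hat x^k\in B$. All choices may depend on $n,\kappa,m$ and on all earlier values. The *order* of the method on $F$ is
$$\liminf_{k\to\infty}\big|\log\|\hat x^k-x^*\|\big|^{1/k}$$
if $\hat x^k\to x^*$, and is $1$ otherwise. The number $\rho^*(n,\kappa,m)$ is the supremum over all methods of the infimum of the order over $\mathcal F(n,\kappa,m)$.

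Our main result is the following.

**Theorem 1.1.** *Let $d=\min\{\kappa,n-1\}$. There are positive constants $c_1,c_2,\bar m$, depending only on $\kappa$, such that for all $m\ge\bar m$,*
$$1+c_1\left(\frac{\log\log m}{\log m}\right)^d\le\rho^*(n,\kappa,m)\le1+c_2\left(\frac{\log\log m}{\log m}\right)^d.\tag{1.4}$$

Thus, in the worst case and in the long run, doubling the number of correct digits costs $\Theta((\log m/\log\log m)^d)$ evaluations. One equation behaves differently. There the secant method for $F/F'$ has order at least $(1+\sqrt5)/2$ whatever the multiplicity, see [13]. By (1.4), no order above one can be guaranteed independently of $m$ even for two equations with a Jacobian of rank one.

The reason is visible in the system
$$x_1-\phi(x_2)=0,\qquad (x_2-a)^m+\psi(x)\,(x_1-\phi(x_2))=0,$$
with unknown $\phi,\psi,a$. The term containing $a$ is hidden until the first equation is solved to about $m$ times as many digits as $x_2-a$. This takes about $\log m$ Newton steps, and must be done again when $x_2$ is improved. Each further loss of rank adds another such layer. The two parts of (1.4) say that the layers cannot be bypassed, and that no isolated analytic singularity is worse.

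There are many methods for singular solutions. Bordering and tensor methods [9, 8] are superlinear under conditions on the singularity. The Levenberg-Marquardt method under Hölder error bounds is analysed in [2], but its superlinear rates require an exponent that is impossible at an isolated singular solution. Deflation and related methods [11, 12] restore quadratic convergence by using higher derivatives, of an order that can grow with the multiplicity. A superlinear endgame for polynomial systems of corank one was given recently in [10]. Limits on the order have been studied for simple scalar zeros, with memory in [3] and without memory in [4]. To our knowledge, the right inequality in (1.4) is the first limit for all methods that tends to one with the degeneracy of the solution. We also know of no earlier method for arbitrary isolated analytic singularities whose cost per doubling is polylogarithmic in $m$.

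Several ideas are borrowed. Sums of zeros are obtained from the logarithm of a function, as in Delves and Lyness [5]. The coordinates of Section 3 are modelled on the Tschirnhaus transformation and on the weighted centres used in resolution of singularities [1], although no resolution theorem is needed. Changing a function by polynomials that vanish at all earlier evaluation points is the classical device of Brent, Winograd and Wolfe [3].

Section 2 states the algorithm and counts its evaluations. Section 3 proves local convergence for a suitable choice of discrete parameters. Section 4 removes the need to know this choice and gives the left inequality in (1.4). The right inequality is proved in Section 5.

## 2. The Nested Levenberg-Marquardt Algorithm

In this section, we first describe the parameters, then state the algorithm and bound the cost of one iteration. Set
$$q=\max\{2^{\kappa+1},\lceil(\log m)^{1/3}\rceil\},\qquad q_i=21^{\kappa-i}q\quad(0\le i\le\kappa).$$

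**Definition 2.1.** A *configuration* consists of:

1. linear coordinates $x=(x_0,x_1,\dots,x_\kappa)\in R^{n-\kappa}\times R^\kappa$, given by an invertible rational matrix, and a subsystem $\hat F$ of $n-\kappa$ components of $F$;
2. integers $r_1,\dots,r_{\kappa-1}\in[1,2m]$;
3. for $1\le i\le\kappa$, a positive integer $N_i$, and for $1\le j<i$, a positive integer $v_{ij}$ and a rational number $\lambda_{ij}$.

We put $r_0=m$ and $w_{ij}=r_jr_{j+1}\cdots r_{i-1}$ for $0\le j<i$.

There are countably many configurations. For a suitable one, Section 3 will show that $x^*$ solves a triangular system $x_i=\phi_i(y)$, where $y=(x_{i+1},\dots,x_\kappa)$. The procedure $\mathrm{Refine}_i$ reduces the error in $\phi_i(y)$ from $\epsilon$ to $\epsilon^{q_i}$. The procedure $\mathrm{Solve}_i$ calls it repeatedly, starting from the current iterate. We call $i$ the *level* and $\epsilon$ the *tolerance* of a call.

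**Algorithm 2.1.** (Nested Levenberg-Marquardt algorithm)

*Step 1.* Given a configuration, $x^1$ and $\varepsilon_1\in(0,1)$, set $k:=1$.

*Step 2.* Set $e_i=\varepsilon_k^{3^{i-\kappa}}$ for $0\le i\le\kappa$, and $\varepsilon_{k+1}=\varepsilon_k^{q/2}$. Compute $x^{k+1}_\kappa=\mathrm{Refine}_\kappa(x^k_\kappa,\emptyset,\varepsilon_k)$.

*Step 3.* For $j=\kappa-1,\dots,0$, compute $x_j^{k+1}=\mathrm{Solve}_j((x^{k+1}_{j+1},\dots,x^{k+1}_\kappa),\varepsilon_{k+1})$.

*Step 4.* Set $k:=k+1$ and go to Step 2.

**Procedure** $\mathrm{Solve}_i(y,\epsilon)$, for $i<\kappa$ and $\epsilon\le e_i$.

*Step 1.* Set $a:=x_i^k$ and $e:=e_i$.

*Step 2.* Set $a:=\mathrm{Refine}_i(a,y,e)$. If $e=\epsilon$, return $a$. Otherwise set $e:=\max\{\epsilon,e^{q_i}\}$ and repeat Step 2.

**Procedure** $\mathrm{Refine}_0(a,y,\epsilon)$. Starting from $a$, apply $\lceil3\log q_0\rceil$ steps (1.2) with $\mu=1$ to $\hat F(\cdot,y)$, and return the result.

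**Procedure** $\mathrm{Refine}_i(a,y,\epsilon)$, for $i\ge1$.

*Step 1.* Set $p=q_i$, $\delta=\sqrt\epsilon$, $h=\epsilon^{r_{i-1}}$, and $\eta_j=\epsilon^{w_{ij}/3}$ for $j<i$. For $0\le s\le4p$ and $0\le l\le p$, set
$$\xi_s=a+\delta+sh,\qquad a_l=a+l\epsilon,\qquad\tau_{sl}=\xi_s-a_l.$$

*Step 2.* Compute $b=\mathrm{Solve}_{i-1}((\xi_0,y),\eta_{i-1})$. For each $s$, compute $b_s=\mathrm{Refine}_{i-1}(b,(\xi_s,y),\eta_{i-1})$.

*Step 3.* For each $(s,l)$, form a point $X=X^{sl}$ by setting $(X_i,\dots,X_\kappa)=(\xi_s,y)$ and
$$X_{i-1}=b_s+\lambda_{i,i-1}\tau_{sl}^{v_{i,i-1}},$$
$$X_j=\mathrm{Solve}_j((X_{j+1},\dots,X_\kappa),\eta_j)+\lambda_{ij}\tau_{sl}^{v_{ij}}\quad(j=i-2,\dots,0).$$
The term containing $\lambda$ is omitted for $X_0$.

*Step 4.* For each $l$, solve the interpolation problem
$$\sum_{\nu=-2p}^{2p}\beta_\nu\tau_{sl}^{\nu}=\log\frac{\|F(X^{sl})\|^2}{\tau_{sl}^{N_i}},\qquad s=0,\dots,4p,\tag{2.1}$$
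and set $\Phi_l=\beta_{-1}$.

*Step 5.* Return the value at $0$ of the polynomial of degree at most $p$ that takes the value $a_l$ at $\Phi_l$ for $l=0,\dots,p$.

If $\kappa=n$, then $x_0$ is empty and the calls of level $0$ do nothing. In this case we make one change: every pass of $\mathrm{Solve}_1$ with $e>\epsilon$ uses $2$ in place of $q_1$, both in $\mathrm{Refine}_1$ and in the update of $e$.

**Lemma 2.1.** *Let $L=3+\kappa\log(6m)/\log q$. For every configuration, one iteration of Algorithm 2.1 uses at most $CL^d\log q$ evaluations, where $C$ depends only on $\kappa$.*

*Proof.* We have $1\le w_{ij}\le(2m)^{i-j}$. By downward induction on $j$, every tolerance at level $j$ lies between $\varepsilon_k^{q(2m)^{\kappa-j}}$ and $e_j$. The logarithms of these two numbers have ratio at most $q(6m)^\kappa$. Hence an unmodified call of $\mathrm{Solve}_j$ makes at most $L$ passes.

Let $S_i$ and $T_i$ be the largest costs of $\mathrm{Refine}_i$ and $\mathrm{Solve}_i$. Apart from the modified $\mathrm{Solve}_1$, we have $T_i\le LS_i$. Steps 2 to 4 give
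$$S_i\le T_{i-1}+O(q)S_{i-1}+O(q^2)(1+T_0+\dots+T_{i-2}).\tag{2.2}$$
Note that $q^2=O(L)$, $q^3=O(\log m)$ and $\log m=O(L\log q)$.

If $\kappa<n$, then $S_0=O(\log q)$, and (2.2) gives $S_i=O(L^i\log q)$.

If $\kappa=n$, then $S_0=T_0=0$ and $S_1=O(q^2)$. The modified $\mathrm{Solve}_1$ makes $O(\log m)$ passes of bounded cost and one pass of cost $S_1$. So $T_1=O(L\log q)$, and (2.2) gives $S_i=O(L^{i-1}\log q)$ for $i\ge2$.

In both cases an iteration costs $S_\kappa+T_0+\dots+T_{\kappa-1}=O(L^d\log q)$. ∎

## 3. Local Convergence

Throughout this section we make the following assumption.

**Assumption 3.1.** $F\in\mathcal F(n,\kappa,m)$.

The algorithm is invariant under translations, so we take $x^*=0$. All statements refer to a sufficiently small neighbourhood of $0$. The constants in $O(\cdot)$ may now depend on $F$, $m$ and the configuration. We need two lemmas. The first constructs the configuration.

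**Lemma 3.1.** *Under Assumption 3.1, there are a configuration, real analytic functions $\phi_i$, and nonnegative functions $R_i$ $(0\le i\le\kappa)$ with the properties below. Both $\phi_i$ and $R_i$ depend on $y=(x_{i+1},\dots,x_\kappa)$, and $\phi_i(0)=0$, $\phi_\kappa=0$, $R_0=R_\kappa=0$. Put*
$$z_i=x_i-\phi_i(y),\qquad f(x_1,\dots,x_\kappa)=\|F(\phi_0,x_1,\dots,x_\kappa)\|^2,$$
*and for $i\ge1$ let $f_i(z_1,\dots,z_{i-1},x_i,y)$ be $f$ written in the indicated coordinates.*

*(a) $\hat F(\phi_0(y),y)=0$, and $\partial\hat F/\partial x_0$ is nonsingular at $0$.*

*(b) $R_i(y)=O(\|y\|)$, and $R_{i-1}=O((|z_i|+R_i)^{r_{i-1}})$. Moreover, $N_i\le2m$, and $w_{ij}\le v_{ij}\le2^\kappa w_{ij}$ for $1\le j<i$.*

*(c) Let $y$ be real and the other arguments of $f_i$ complex. If $R_i(y)=O(\delta)$, $z_i=O(\delta)$, and $z_j=O(\delta^{v_{ij}})$ for $1\le j<i$, then $f_i=O(\delta^{N_i})$.*

*(d) There is a factorization into real analytic functions*
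$$f_i(\lambda_{i1}\tau^{v_{i1}},\dots,\lambda_{i,i-1}\tau^{v_{i,i-1}},a+\tau,y)=U(\tau,a,y)\,W(\tau,a,y).\tag{3.1}$$
*Here $U(0)>0$, and $W=\tau^{N_i}+\Phi(a,y)\tau^{N_i-1}+\cdots$ is a polynomial in $\tau$ with*
$$\Phi(\phi_i(y),y)=0,\qquad\partial_a\Phi(0,0)\ne0.$$

*Proof.* A nonsingular submatrix of $J(0)$ of order $n-\kappa$ determines $\hat F$ and $x_0$. The implicit function theorem gives (a). By (1.3),
$$f(0)=0,\qquad f(x_1,\dots,x_\kappa)\ge c'\|(x_1,\dots,x_\kappa)\|^{2m}\tag{3.2}$$
for some $c'>0$. We construct the levels $i=1,\dots,\kappa$ in turn. At level $i$ we may still change $(x_i,\dots,x_\kappa)$ linearly, since this does not affect the earlier levels.

*Weights.* Define finite sets of integer vectors by
$$\mathcal U_1=\{(1)\},\qquad\mathcal U_i=\{(\sigma u',1):u'\in\mathcal U_{i-1},\ \sigma\in\{r_{i-1},r_{i-1}+1\}\}.$$
Once $z_1,\dots,z_i$ have been chosen, expand $f=\sum_\alpha c_\alpha(y)z_1^{\alpha_1}\cdots z_i^{\alpha_i}$ and put
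$$N(u)=\min\{u\cdot\alpha:c_\alpha(0)\ne0\},\qquad R_i(y)=\max_{u\in\mathcal U_i}\ \max_{u\cdot\alpha<N(u)}|c_\alpha(y)|^{1/(N(u)-u\cdot\alpha)}.$$
Since $u_i=1$, restriction of (3.2) to the $z_i$-axis shows that $1\le N(u)\le2m$. For $i=\kappa$ the coefficients are constants, so $R_\kappa=0$.

For $i<\kappa$, let $r_i$ be the largest integer such that
$$\operatorname{ord}c_\alpha\ge r_i\,(N(u)-u\cdot\alpha)\quad\text{for all }u\in\mathcal U_i\text{ and all }\alpha,\tag{3.3}$$
where ord is the order of vanishing at $0$. Taking $\alpha=0$ and using (3.2), we get $r_i\le2m$. We shall choose $z_i$ so that $r_i\ge1$.

*Choice of the $x_i$-axis.* Suppose that the levels below $i$ have been constructed. For $u\in\mathcal U_i$, give $z_j$ the weight $u_j$ for $j<i$, and give each of $x_i,\dots,x_\kappa$ the weight $1$. Let $H_u$ be the sum of the terms of least weight in $f$, and let $N^*(u)$ be that weight.

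Let $i\ge2$ and $r=r_{i-1}$. By (3.3) at level $i-1$,
$$N^*((ru',1))=rN(u')\quad\text{for all }u'\in\mathcal U_{i-1}.\tag{3.4}$$
By the maximality of $r$, there is $u'\in\mathcal U_{i-1}$ such that $v=((r+1)u',1)$ satisfies $N^*(v)<(r+1)N(u')$. Terms containing none of $x_i,\dots,x_\kappa$ have $v$-weight at least $(r+1)N(u')$. So every term of $H_v$ contains one of these variables. For $i=1$ the same is true with $v=(1)$, because $f(0)=0$.

Choose a nonzero rational vector $e$ such that $H_u(\cdot,e)\not\equiv0$ for all $u\in\mathcal U_i$. This excludes only a proper algebraic set. Change $(x_i,\dots,x_\kappa)$ so that $e$ is the $x_i$-direction. Then $H(z,t)=H_v(z,te)$ is nonzero and divisible by $t$. Both $H$ and $\partial_tH$ are nonzero weighted homogeneous polynomials. Hence there is a rational vector $\lambda$ with
$$H(\lambda,1)\ne0,\qquad\partial_tH(\lambda,1)\ne0.$$
Set $N_i=N=N^*(v)$, $v_{ij}=v_j$ and $\lambda_{ij}=\lambda_j$.

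*Choice of $\phi_i$.* At $y=0$, the homogeneous part of least degree in $(\tau,a)$ of the left side of (3.1) is
$$\tau^NH(\lambda,1+a/\tau)=H(\lambda,1)\tau^N+\partial_tH(\lambda,1)\,a\tau^{N-1}+\cdots.$$
The Weierstrass preparation theorem gives (3.1), with $\Phi(0,0)=0$ and $U(0)=H(\lambda,1)$. This number is positive because $f\ge0$. Comparing the parts of degree $N$, we find
$$\partial_a\Phi(0,0)=\partial_tH(\lambda,1)/H(\lambda,1)\ne0.$$
The implicit function theorem now defines $\phi_i$ and proves (d).

Since $\phi_i(0)=0$, the substitution $x_i=z_i+\phi_i(y)$ does not lower the least weight of $f$, and it does not change $f$ at $y=0$. By the choice of $e$, it follows that $N(u)=N^*(u)$ and $u\cdot\alpha+\operatorname{ord}c_\alpha\ge N(u)$ for all $u\in\mathcal U_i$. Thus $r_i\ge1$ if $i<\kappa$, and $R_i(y)=O(\|y\|)$.

*The remaining estimates.* The bounds for $v_{ij}$ follow from $r_j\le r_j+1\le2r_j$. Let $i\ge2$ and $u'\in\mathcal U_{i-1}$, and let $\alpha'$ satisfy $D=r_{i-1}(N(u')-u'\cdot\alpha')>0$. By (3.4) and the definition of $R_i$, we have $|c_{(\alpha',l)}(y)|\le R_i^{D-l}$ for $l<D$. Therefore
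$$c_{\alpha'}=\sum_{l<D}c_{(\alpha',l)}(y)z_i^l+O(|z_i|^D)=O\big((|z_i|+R_i)^D\big).$$
This gives the bound for $R_{i-1}$ and completes (b).

In (c), each of the finitely many terms with $v\cdot\alpha<N$ is $O(R_i^{N-v\cdot\alpha}\delta^{v\cdot\alpha})=O(\delta^N)$. The rest of $f$ is a finite combination, with analytic coefficients, of monomials $z^\alpha$ with $v\cdot\alpha\ge N$. It is also $O(\delta^N)$. ∎

From now on we use this configuration and measure distances in its coordinates. We say that a call of level $i$ is *admissible* if
$$R_i(y)\le\epsilon\le e_i,\qquad\|y\|\le e_i^{4/3},$$
and, in the case of $\mathrm{Refine}_i$, also $\|a-\phi_i(y)\|\le\epsilon$.

**Lemma 3.2.** *Under Assumption 3.1, suppose that $\|x^k\|\le\varepsilon_k$ and that $\varepsilon_k$ is sufficiently small. Then every admissible call of level $i$ is well defined and returns $\phi_i(y)$ with error at most $\epsilon^{q_i}$.*

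*Proof.* For $i<\kappa$ we have $\|x_i^k-\phi_i(y)\|\le e_i^3+O(e_i^{4/3})\le e_i$. So the assertion for $\mathrm{Refine}_i$, applied to each pass, implies the assertion for $\mathrm{Solve}_i$. We prove it for $\mathrm{Refine}_i$ by induction on $i$.

Let $i=0$, $\Delta=a-\phi_0(y)$ and $A=\partial_{x_0}\hat F(a,y)$. Since $\hat F(a,y)=A\Delta+O(\|\Delta\|^2)$, the error after one step (1.2) is
$$(A^TA+\|\hat F\|I)^{-1}\big(\|\hat F\|\Delta+O(\|\Delta\|^2)\big)=O(\|\Delta\|^2).$$
Its norm is at most $\|\Delta\|^{3/2}$, and so $\lceil3\log q_0\rceil$ steps suffice.

Now let $i\ge1$. Write $N=N_i$ and $\theta=h^{6p}$. Let $g_l(\tau)$ be the function (3.1) with $a$ replaced by $a_l$.

*The inner calls.* For $j<i$ we have $q_j\ge21p$, $p\ge2^\kappa$ and $w_{ij}\ge r_{i-1}$. Also $w_{i0}\ge m$. Hence Lemma 3.1(b) gives
$$\eta_j^{q_j}\le\epsilon^{7pw_{ij}}\le\begin{cases}\theta\,\delta^{v_{ij}},&j\ge1,\\ \theta\,\delta^{N},&j=0.\end{cases}\tag{3.5}$$

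At $(\xi_s,y)$ we have $|z_i|+R_i=O(\delta)$. Thus $R_{i-1}=O(\delta^{w_{i,i-1}})\le\eta_{i-1}$. Moreover, $\|(\xi_s,y)\|=O(e_i^{1/2})\le e_{i-1}^{4/3}$. So the first call in Step 2 is admissible. The other calls in Step 2 are admissible because $h=\eta_{i-1}^3$ and
$$\|b-\phi_{i-1}(\xi_s,y)\|\le\eta_{i-1}^{q_{i-1}}+O(h)\le\eta_{i-1}.$$

We continue downwards through Step 3. If $X_j$, $j\ge1$, comes from an admissible call, then (3.5) shows that its coordinate $z_j$ satisfies
$$z_j=\lambda_{ij}\tau_{sl}^{v_{ij}}+O(\theta\delta^{v_{ij}}).\tag{3.6}$$
In particular, $z_j=O(\delta^{w_{ij}})$ and $X_j=O(e_i^{1/2})$. Together with $R_j=O(\delta^{w_{ij}})$, Lemma 3.1(b) gives $R_{j-1}=O(\delta^{w_{i,j-1}})\le\eta_{j-1}$. So the next call is admissible too. Finally, $X_0$ differs from $\phi_0(X_1,\dots,X_\kappa)$ by at most $\theta\delta^N$.

By Lemma 3.1(c) and Cauchy's estimate, $\partial f_i/\partial z_j=O(\delta^{N-v_{ij}})$ in the region considered. Hence (3.6) implies
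$$\|F(X^{sl})\|^2=g_l(\tau_{sl})+O(\theta\delta^N).\tag{3.7}$$

*The logarithm.* Lemma 3.1(c), with $\epsilon$ in place of $\delta$, shows that $W(\tau,a_l,y)=O(\epsilon^N)$ for complex $|\tau|\le\epsilon$. So its coefficient of $\tau^\nu$ is $O(\epsilon^{N-\nu})$, and its zeros $t_1,\dots,t_N$ are $O(\epsilon)$. For a sufficiently large constant $C$, we therefore have, on $2C\epsilon\le|\tau|\le1/(2C)$,
$$\log\frac{g_l(\tau)}{\tau^N}=\log U+\sum_{j=1}^N\log\Big(1-\frac{t_j}\tau\Big)=\sum_{\nu=-\infty}^\infty\beta_\nu^*\tau^\nu.\tag{3.8}$$
Here $\beta_\nu^*=O(C^\nu)$ and $\beta_{-\nu}^*=O((C\epsilon)^\nu)$ for $\nu\ge1$, and
$$\beta_{-1}^*=-(t_1+\dots+t_N)=\Phi(a_l,y).$$
Since $\tau_{sl}=\delta+O(\epsilon)$, the number $g_l(\tau_{sl})$ is bounded below by a positive multiple of $\delta^N$. By (3.7), the right side of (2.1) differs from (3.8) at $\tau_{sl}$ by $O(\theta)$.

*The interpolations.* Put $\sigma=\tau/\delta$ and multiply (2.1) by $\sigma^{2p}$. We obtain polynomial interpolation of degree $4p$, at nodes in $|\sigma-1|\le1/4$ with spacing $h/\delta$. The coefficient of $\sigma^{2p-1}$ is $\beta_{-1}/\delta$.

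The terms of (3.8) with $|\nu|\le2p$ are reproduced exactly. The sum of the other terms is $O(\delta^{2p+1})$ on the complex disc $|\sigma-1|\le1/2$. By Hermite's integral formula, it contributes $O(\delta^{2p+1})$ to each coefficient, whatever the spacing. By Lagrange's formula, the errors in the data contribute $O(\theta h^{-4p})=O(h^{2p})$. Consequently
$$\Phi_l=\Phi(a_l,y)+O(\epsilon^{p+1}).$$

Let $\Psi$ be the local inverse of $\Phi(\cdot,y)$. By Lemma 3.1(d), it is analytic and bounded on a disc independent of $y$, and $\Psi(0)=\phi_i(y)$. The nodes $\Phi_l$ are $O(\epsilon)$, and their mutual distances are at least a positive multiple of $\epsilon$. Also $a_l=\Psi(\Phi_l)+O(\epsilon^{p+1})$. So Step 5 returns $\phi_i(y)+O(\epsilon^{p+1})$, and the error is at most $\epsilon^p$.

If $\kappa=n$ and $i=1$, there are no inner calls and (3.7) holds without error. The argument then applies to $p=2$ as well. ∎

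We can now state the local result.

**Theorem 3.1.** *Under Assumption 3.1, there are a configuration and a number $\bar\varepsilon>0$ with the following property. If $\|x^1-x^*\|\le\varepsilon_1\le\bar\varepsilon$, then Algorithm 2.1 is well defined, evaluates $F$ and $J$ only in $B$, and satisfies*
$$\|x^k-x^*\|\le\varepsilon_k=\varepsilon_1^{(q/2)^{k-1}}\quad\text{for all }k.$$

*Proof.* Suppose that $\|x^k\|\le\varepsilon_k$. Since $\phi_\kappa=R_\kappa=0$, Lemma 3.2 gives $|x_\kappa^{k+1}|\le\varepsilon_k^q$.

If $y=(x_{j+1}^{k+1},\dots,x_\kappa^{k+1})=O(\varepsilon_k^q)$, then $R_j(y)=O(\varepsilon_k^q)\le\varepsilon_{k+1}$. So the call in Step 3 is admissible, and it returns $x_j^{k+1}=O(\varepsilon_k^q)$. By downward induction, $\|x^{k+1}\|=O(\varepsilon_k^q)\le\varepsilon_{k+1}$.

The proof of Lemma 3.2 shows that all evaluation points are $O(e_0)$. They lie in $B$ when $\bar\varepsilon$ is small. ∎

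## 4. Global Convergence

A method does not know the right configuration. However, a run that fails to converge at the planned rate can be detected and abandoned. In this section distances refer to the original coordinates.

**Algorithm 4.1.** (Algorithm 2.1 with restarts)

*Step 1.* Fix an enumeration of all triples consisting of a configuration, a rational point $x^1\in B$ and a rational number $\varepsilon_1\in(0,1)$.

*Step 2.* Run Algorithm 2.1 with the next triple. After iteration $k$, test whether
$$\|x^{k+1}-x^k\|\le\sqrt{\varepsilon_k},\qquad\|F(x^{k+1})\|\le\sqrt{\varepsilon_k},\qquad\operatorname{dist}(x^{k+1},R^n\setminus B)\ge\varepsilon_1.\tag{4.1}$$
After each evaluation, report the last iterate that passed the test, or $x^1$ if there is none.

*Step 3.* As soon as (4.1) fails, an operation is undefined, or an evaluation outside $B$ is requested, abandon the run and go to Step 2.

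**Theorem 4.1.** *On every $F\in\mathcal F(n,\kappa,m)$, Algorithm 4.1 converges to $x^*$ with order at least $1+cL^{-d}$, where $c>0$ depends only on $\kappa$.*

*Proof.* By Theorem 3.1, there is a triple whose run is never abandoned. Hence the algorithm enters a final run after finitely many evaluations, possibly with an earlier triple.

By (4.1), the iterates of this run converge to a zero in $B$, which must be $x^*$. Moreover,
$$\|x^k-x^*\|\le\sum_{j\ge k}\sqrt{\varepsilon_j}=O(\sqrt{\varepsilon_k}).$$
Lemma 2.1 holds for every configuration, so each iteration with its test costs at most $S=1+CL^d\log q$ evaluations. The order is therefore at least $(q/2)^{1/S}$. Since $q\ge4$, its logarithm is at least $cL^{-d}$. ∎

Since $L=O(\log m/\log\log m)$ for large $m$, this proves the left inequality in (1.4).

## 5. A Bound for All Methods

In this section, we construct a system during the run of a given method. The notation of Sections 2 to 4 is no longer used. It suffices to treat $n=d+1$. For larger $n$ we append equations $x_j=0$ in the additional unknowns.

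Let $b\ge2$ be an integer, and set
$$a=1+\lceil d\log_2b\rceil,\qquad K=ab^d,\qquad Q=16^a,\qquad m_j=Q^{(b+3)j}\quad(0\le j\le d).$$
Then $Q\ge16K$. We consider systems
$$F=Mg,\qquad g_j=z_j^{m_j}\quad(0\le j\le d).\tag{5.1}$$
The map $z=(z_0,\dots,z_d)$ and the unit lower triangular matrix $M$ are holomorphic on $\Omega=\{x\in C^{d+1}:|x_j|<2\}$ and real at real points. Initially $z(x)=x$ and $M=I$.

Points $p^1,p^2,\ldots\in B$ are submitted one at a time. After seeing $p^t$, we change $z$ and $M$, and then reveal $F(p^t)$ and $J(p^t)$. We call this change *move $t$*.

The moves follow a counter. Write
$$t=t_0+ab\,(t_1+bt_2+\dots+b^{d-1}t_d),$$
where $0\le t_0<ab$, $0\le t_j<b$ for $0<j<d$, and $t_d=\lfloor t/K\rfloor$. The *level* of move $t$ is the least $i$ with $t_i\ne0$. For a large number $E$, define
$$E_j(t)=EQ^{t_j+\dots+t_d}\quad(1\le j\le d),\qquad E_0(t)=16^{t_0}QE_1(t).$$
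A move of level $i$ leaves $E_j$ unchanged for $j>i$. It multiplies $E_i$ by $Q$ if $i\ge1$, and by $16$ if $i=0$. At all times $E_{j+1}\le E_j\le Q^{b+1}E_{j+1}$, and so
$$m_jE_j\le m_iE_i/Q^2\quad\text{for }j<i.\tag{5.2}$$

Let $\gamma_t=2^{-(t+1)^2}$. Since $E_d(t)$ grows exponentially, we can take $E$ so large that
$$e^E\ge4K,\qquad\gamma_t\ge16e^{-E_d(t-1)}\quad\text{for all }t\ge1.\tag{5.3}$$
Below, $C$ denotes constants depending only on $b$ and $d$.

**Lemma 5.1.** *If $E$ is sufficiently large, the moves can be made so that move $t$, of level $i$, has the following properties.*

*(a) On $\Omega$, it changes $z$ by at most $e^{-E_d(t-1)}$. It multiplies $M$ on the right by a unit lower triangular matrix within $Ce^{-E_d(t-1)}$ of $I$.*

*(b) It preserves $F$ and $J$ at $p^1,\dots,p^{t-1}$.*

*(c) After the move, for each $l\le t$ there is $j\ge i$ such that*
$$|z_j(p^l)|\ge\gamma_te^{-E_j(t)}.\tag{5.4}$$

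*(d) It preserves $z(p^l)$ whenever $K\lceil l/K\rceil<t$.*

*Proof.* We use induction on $t$. The sum of the bounds in (a) tends to zero as $E\to\infty$, so we may assume that $|z_j|\le3$ on $\Omega$. Write $E_j=E_j(t-1)$ and
$$D(x)=\max_{j\ge i}|z_j(x)|e^{E_j}.$$
One of the $t+1$ intervals $(2^k\gamma_t,2^{k+1}\gamma_t)$, $0\le k\le t$, contains none of $D(p^1),\dots,D(p^t)$. Denote it by $(\gamma,2\gamma)$. Then $2\gamma\le\gamma_{t-1}$.

Call $p^l$ *near* if $D(p^l)\le\gamma$, and *far* otherwise. For a far point, let $j_l\ge i$ be the largest index $j$ with $|z_j(p^l)|e^{E_j}\ge2\gamma$, and let $c_l=z_{j_l}(p^l)$. Put
$$P=\prod_{p^l\ \mathrm{far}}\Big(\frac{z_{j_l}-c_l}{8}\Big)^2.$$
Then $|P|\le1$ on $\Omega$. The move replaces $z_i$ by $z_i+\eta P$, with $\eta\in[0,e^{-E_i}]$ chosen below. The other components of $z$ are unchanged.

Values of $z$ at far points are preserved. This has the following consequence.

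$(*)$ Suppose that (5.4) holds for $p^l$ after move $s<t$ with index $j$, and that moves $s+1,\dots,t$ have level at most $j$. Then $p^l$ is far in all these moves, with $j_l\ge j$, and $z(p^l)$ does not change.

Indeed, $E_j$ does not decrease during these moves, and in each of them $2\gamma\le\gamma_s$.

Move $\nu K$ has level $d$. So $(*)$ proves (d). With (5.3), it also gives
$$|z_d(p^l)|\ge16e^{-2EQ^\nu}\qquad\text{if }\nu=\lceil l/K\rceil\text{ and }\nu K<t.\tag{5.5}$$
We call these points *old*. They are far, with $j_l=d$. At most $K$ points are not old.

*Choice of $\eta$.* Let $x$ be a near point. Then $|z_{j_l}(x)|\le|c_l|/2$ for each far point $p^l$, and hence
$$-\log P(x)\le2\sum_{p^l\ \mathrm{far}}\log\frac{16}{|c_l|}.\tag{5.6}$$
By (5.5), the old points contribute at most $8KE_d$ to the right side. By (5.3), each other far point contributes at most $4E_{j_l}$. Thus $-\log P(x)\le12KE_i$ if $i\ge1$.

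Suppose that $i=0$. By (c) for move $t-1$, all earlier points are far, so $x=p^t$. The points with $j_l\ge1$ contribute at most $12KE_1\le E_0$ to (5.6).

Consider a point with $j_l=0$. Then moves $l,\dots,t-1$ all have level $0$, since otherwise $(*)$, applied to the last one of positive level, would give $j_l\ge1$. For the same reason, (5.4) held for $p^l$ after move $l$ with $j=0$. Hence $|c_l|\ge16e^{-2E_0(l)}$, where $E_0(l)=16^{l-t+1}E_0$. Together these points contribute at most $5E_0$. Thus $-\log P(x)\le6E_0$ if $i=0$.

For each near point $x$, the inequality
$$|z_i(x)+\eta P(x)|\ge P(x)e^{-E_i}/(4K)\tag{5.7}$$
fails only for $\eta$ in an interval of length $e^{-E_i}/(2K)$. There are at most $K$ near points, so some $\eta\in[0,e^{-E_i}]$ satisfies (5.7) at all of them.

The right side of (5.7) is at least $e^{-14KE_i}$ if $i\ge1$, and at least $e^{-8E_0}$ if $i=0$. In both cases it is at least $e^{-E_i(t)}$. So (c) holds at the near points with $j=i$. At the far points it holds with $j=j_l$.

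*Choice of $M$.* Let $g^+$ be the new vector $g$, so that $g_i^+=(z_i+\eta P)^{m_i}$. Let $S$ be the set of indices $l<t$ for which $p^l$ is near. The difference $g_i^+-g_i$ is a multiple of $P$. If $S$ is empty, (b) therefore holds with $M$ unchanged.

Otherwise $i\ge1$. For $l\in S$, property (c) of move $t-1$ gives an index $k_l$ with $|z_{k_l}(p^l)|\ge\gamma_{t-1}e^{-E_{k_l}}$. Since $p^l$ is near, $k_l<i$. By (5.2) and (5.3),
$$|g_{k_l}(p^l)|\ge e^{-2m_iE_i/Q^2}.$$
Define
$$A=\prod_{l\in S}\Big(1-\frac{g_{k_l}}{g_{k_l}(p^l)}\Big)^2.$$
This is a polynomial in $g_0,\dots,g_{i-1}$ of degree at most $2K$, with constant term $1$. So, on $\Omega$,
$$1-A=\sum_{j<i}A_jg_j,\qquad|A_j|\le Ce^{4Km_iE_i/Q^2}\le Ce^{m_iE_i/4}.\tag{5.8}$$

Next let $W(w)=\prod_{l\in S}(w-z_i(p^l))^2$, and let $T_k(w)$ be the remainder of $w^k$ on division by $W$. The degree of $W$ is at most $2K$, and its zeros have modulus at most $e^{-E_i}$. Rescaling $w$ by $e^{-E_i}$ shows that, for $k\le m_i$, the coefficients of $T_k$ have modulus at most $Ce^{-(k-2K)E_i}$. Hence
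$$G=-\sum_{s=1}^{m_i}\binom{m_i}{s}(\eta P)^s\,T_{m_i-s}(z_i)$$
satisfies, on $\Omega$,
$$|G|\le Ce^{-(m_i-2K)E_i}\le Ce^{-3m_iE_i/4}.\tag{5.9}$$

With $\mathbf e_j$ denoting the unit vectors, set
$$M^+=M\Big(I+G\sum_{j<i}A_j\mathbf e_i\mathbf e_j^T\Big).$$
Estimates (5.8) and (5.9) give (a). Moreover,
$$M^+g^+-Mg=M\mathbf e_i\big[(g_i^+-g_i+G)-AG\big].$$
The bracket is a multiple of $P$, so it vanishes with its gradient at every far point. Its first term is a multiple of $W(z_i)$, and its second term is a multiple of $A$. So it also vanishes with its gradient at $p^l$ for every $l\in S$. This proves (b). ∎

Now we can give the main result of this section.

**Theorem 5.1.** *Let $d=\min\{\kappa,n-1\}$, let $b\ge2$ be an integer, and let $a=1+\lceil d\log_2b\rceil$. If $m\ge16^{ad(b+3)}$, then for every method there is $F\in\mathcal F(n,\kappa,m)$ such that*
$$\limsup_{k\to\infty}\big|\log\|\hat x^k-x^*\|\big|^{1/k}\le16^{2/b^d}.$$

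*Proof.* Apply Lemma 5.1, taking as $p^{2k-1}$ the $k$-th evaluation point of the method and as $p^{2k}$ its approximation $\hat x^k$. By (a), the maps $z$ and $M$ converge uniformly on $\Omega$. By (b), the limit $F=Mg$ agrees with every answer given. So the method produces the same points when it is run on $F$.

For large $E$, the function $z(x)-x$ is uniformly small on $\Omega$, at every stage and in the limit. By Cauchy's estimate, $x\mapsto x-z(x)$ is a contraction of $\bar B$ into $B$ with constant at most $1/2$. Hence $z$ has exactly one zero $x^*\in B$, and
$$\tfrac12\|x-x^*\|\le\|z(x)\|\le2\|x-x^*\|\quad\text{on }B.$$
Since $M$ is invertible, $x^*$ is the only zero of $F$ in $B$. By (5.1), $J(x^*)$ has rank $n-d$, and (1.3) holds with exponent $m_d\le m$. Thus the limit, like each intermediate system, belongs to $\mathcal F(n,\kappa,m)$.

Inequality (5.5) persists in the limit, and gives
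$$\|\hat x^k-x^*\|\ge\exp\big(-2EQ^{\lceil2k/K\rceil}\big).$$
The upper limit in the theorem is therefore at most $Q^{2/K}=16^{2/b^d}$. ∎

*Proof of Theorem 1.1.* The left inequality was obtained in Section 4. For the right one, take $b=\lfloor c\log m/\log\log m\rfloor$, where $c>0$ is small and depends only on $\kappa$. For large $m$ we have $b\ge2$ and $16^{ad(b+3)}\le m$. Theorem 5.1 gives $\rho^*\le16^{2/b^d}=1+O(b^{-d})$. ∎

## 6. Final Remarks

The cost can be exponential in the rank deficiency. Taking $b=2$ in Theorem 5.1, we see that for $m\ge2^{20d(d+1)}$ every method needs, on some system and in the long run, at least $2^{d-3}$ evaluations per doubling of the number of correct digits.

Theorem 1.1 remains true if (1.3) is replaced by the requirement that $x^*$ be an isolated complex zero of multiplicity at most $m$. In that case the local ideal of $F$ contains all monomials of degree $m$ in $x-x^*$, so (1.3) holds. Conversely, the systems (5.1) have multiplicity $m_1\cdots m_d\le m_d^{\,d}$, which changes only the constants in (1.4).

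Finally, the results concern the asymptotic number of exact evaluations. Algorithm 2.1 interpolates at very close nodes, and we give no bound on the work that Algorithm 4.1 spends before its final run. We make no claim about performance in fixed precision. Nonisolated solutions and randomized methods are not covered.
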